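# The Sharp Bandwidth Condition for Efficiency of the Repaired NPMLE in the Bivariate Censoring Model

Claude

*Autonomous unpublished manuscript*

## Abstract

Van der Laan (1996) repaired the NPMLE for bivariate right censored data by widening the half-lines of the singly censored observations to strips of width $h_n$. For censoring times that are observed or have a known distribution, he proved pointwise and $L^2$ efficiency when $h_n\to0$ more slowly than $n^{-1/18}$. We prove that the same estimator is efficient in the supremum norm whenever $h_n\to0$ and $n^{3/4}h_n\to\infty$. We keep his reduction of the data to a rectangle and his positivity conditions, and we need a condition on ties, but we assume no densities. An example with bias of exact order $(nh_n)^{-2}$ shows that this bandwidth condition is sharp.

Suppose instead that the censoring times are unobserved and have an unknown distribution with Lipschitz marginals. Under the same conditions, simply rounding the observed data then gives an efficient estimator for $n^{-3/4}\ll h_n\ll n^{-1/2}$. Examples show that neither end of this window can be moved.

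## 1 Introduction.

Inequalities, minima and roundings of points in the plane are understood coordinate by coordinate. For a measure $F$ we write $Fg=\int g\,dF$ and $F(g\mid B)=F(g1_B)/F(B)$. The supremum norm of a function is $\|\cdot\|$, and the total variation norm of a measure is $\|\cdot\|_1$.

Let $T=(T_1,T_2)$ be a pair of positive lifetimes with distribution $F_0$ and survival function $S_0(t)=\Pr(T>t)$. Let $C\sim G_0$ be an independent pair of nonnegative censoring times. The problem is to estimate $S_0$ from $n$ independent copies $Y_i=\Phi(T_i,C_i)$ of
$$Y=\Phi(T,C)=(T\wedge C,D),\qquad D=(1\{T_1\le C_1\},1\{T_2\le C_2\}).$$
An *uncensored* observation locates $T$ at a point, a *singly censored* one on a half-line, and a *doubly censored* one in a quadrant. For continuous data the half-lines contain no uncensored points, and the nonparametric maximum likelihood estimator (NPMLE) need not be consistent.

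Van der Laan (1996) removed this defect by rounding $C$ down to a grid of width $h=h_n$ and replacing each half-line by a strip of the grid. He called the NPMLE for the reduced data the SOR-NPMLE ("sequence of reductions"). We denote it by $S_n^h$. His theorem 5.1 gives the uniform rate $(nh^3)^{-1/2}$, and it gives efficiency, pointwise and in $L^2$, if $h\to0$ more slowly than $n^{-1/18}$. The efficiency statement requires a continuous density apart from finitely many atoms, and the rounding requires that $C$ be observed or $G_0$ be known. He left open whether $nh^3\to\infty$ suffices for efficiency, whether efficiency holds in the supremum norm, and whether it survives when $C$ must be simulated without knowledge of $G_0$.

We work under conditions (A1)–(A3) of section 2, which are his positivity conditions for data reduced to a rectangle and a condition on ties. We prove the following.

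1. If $nh/\log n\to\infty$, then $\|S_n^h-S_0\|=O_P(n^{-1/2}+(nh)^{-2})$. If $h\to0$ and $n^{3/4}h\to\infty$, then $S_n^h$ is efficient in the supremum norm.
2. There is a model in which, among sequences with $h\to0$ and $nh/\log n\to\infty$, efficiency holds only if $n^{3/4}h\to\infty$.
3. If the marginals of $G_0$ are Lipschitz and $n^{-3/4}\ll h\ll n^{-1/2}$, then neither $C$ nor $G_0$ is needed. For wider strips we give a condition on the accuracy of simulated censoring times that suffices for efficiency.

The exponent has a simple explanation. A strip holds of the order of $nh$ observations, so one expects a bias of order $(nh)^{-1}$ and a threshold at $h=n^{-1/2}$. However, if the effect of deleting one observation is expanded in a power series, then the second order terms cancel exactly when summed over the sample. The remaining bias has order $(nh)^{-2}$, which is negligible when $h\gg n^{-3/4}$. Near this threshold the grid has about $n^{3/2}$ cells and almost all of them are empty, so our bounds have to depend on the masses of strips only.

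Section 2 defines the estimator. Section 3 describes the proof and states its deterministic tools, and section 4 carries it out. The theorems are collected in section 5. Section 6 contains the deferred proofs, and section 7 discusses earlier work.

## 2 The SOR-NPMLE and the assumptions.

As in van der Laan (1996), we replace $T$ and $C$ by $T\wedge\tau$ and $C\wedge\tau$ for a fixed $\tau$. This can be done from the data and does not change $S_0(t)$ for $t<\tau$. From now on $T$ lies in $\mathcal X=(0,\tau_1]\times(0,\tau_2]$, $C$ lies in $[0,\tau]$, and efficiency refers to these data.

Take a nonrandom grid $0=u_0<\dots<u_{K_1}=\tau_1$, $0=v_0<\dots<v_{K_2}=\tau_2$, and let $\lfloor\cdot\rfloor$ and $\lceil\cdot\rceil$ denote rounding to it. Grids for different $n$ need not be nested. Let $\mathcal B$ consist of the *vertical strips*, *horizontal strips* and *quadrants*
$$(u_k,u_{k+1}]\times(v_l,\tau_2],\qquad (u_k,\tau_1]\times(v_l,v_{l+1}],\qquad (u_k,\tau_1]\times(v_l,\tau_2],$$
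with $0\le k<K_1$ and $0\le l<K_2$. Sets of different types count as different members of $\mathcal B$ even when they coincide. A vertical strip with $l=0$ is a *column*, and a horizontal strip with $k=0$ is a *row*. Note that $\mathcal X$ is a quadrant.

The reduced observations lie in the disjoint union $\mathcal Y=\mathcal X\sqcup\mathcal B$. Put $\mathrm{Id}^h(Y)=T$ if $Y$ is uncensored. Otherwise let $\mathrm{Id}^h(Y)$ be the strip or quadrant obtained by rounding the censored coordinates down and replacing an uncensored coordinate by its grid interval. Define
$$Y^\circ=\mathrm{Id}^h(Y),\qquad Y^h=\mathrm{Id}^h(\Phi(T,\lfloor C\rfloor)).$$
These differ only if
$$T_q\le C_q<\lceil T_q\rceil\quad\text{for } q=1\text{ or }q=2. \tag{1}$$
The variable $Y^\circ$ is a function of $Y$, whereas $Y^h$ is a function of $(Y,C)$. If $G_0$ is known, one may draw $C$ from its conditional law given $Y$, which leaves the law of $(Y,Y^h)$ unchanged.

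The SOR-NPMLE $F_n^h$ maximizes $\sum_i\log F(Y_i^h)$, where a point is read as a singleton. The maximum is over the distributions carried by the uncensored points, together with one point from each observed set that contains no uncensored point. Its survival function is $S_n^h$. The same construction applied to the $Y_i^\circ$ gives $S_n^\circ$.

The assumptions involve a fixed $\delta\in(0,1)$ and the bandwidth $h=h_n\in(0,1]$.

**(A1)** $\Pr(T=\tau)\ge\delta$ and $\Pr(C=\tau)\ge\delta$.

**(A2)** $F_0(B)\ge\delta h$ for every strip $B$, and all grid spacings are at most $h/\delta$.

**(A3)** For $q=1,2$, each common atom of $T_q$ and $C_q$ belongs to the grid on the $q$th axis for all large $n$.

For example, all three hold for uniform grids if, before truncation, $\Pr(C\ge\tau)>0$ and $T$ has a density that is bounded away from zero on $[0,\tau']$ for some $\tau'>\tau$. Conditions (A1) and (A2) imply $F_0(B)\ge\delta h$ for all $B\in\mathcal B$, and $K_1,K_2\le1/(\delta h)$.

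### 2.1 Regular pairs and the self-consistency equations.

For a measure $\nu$ on $\mathcal Y$, let $\nu^1$ be its restriction to $\mathcal X$ and let $\nu_B$ be its mass at the element $B\in\mathcal B$. Consider a pair $(F,\lambda)$ consisting of a finite measure $F$ on $\mathcal X$ and weights $\lambda_B\ge0$, and put
$$H=1-\sum_B\lambda_B1_B.$$
The pair *represents* the measure $\nu$ given by
$$d\nu^1=H\,dF,\qquad \nu_B=\lambda_BF(B). \tag{2}$$
Then $\nu(\mathcal Y)=F(\mathcal X)$. We call the pair *$\gamma$-regular* if $H\ge\gamma>0$ on $\mathcal X$, $F(B)>0$ for all $B$, and $F(B)\ge\gamma F(\mathcal X)$ for all quadrants.

The probability $\lambda_{0,B}=\Pr(Y^h=B\mid T=t)$ is the same for all $t\in B$. Hence the law $P_0$ of $Y^h$ is represented by the $\delta$-regular pair $(F_0,\lambda_0)$, with $H_0(t)=\Pr(\lfloor C\rfloor\ge t)$.

**Lemma 2.1** *If an empirical distribution on $\mathcal Y$ is represented by a regular pair $(F,\lambda)$, then $F$ is its unique SOR-NPMLE.*

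**Proof.** By (2), $F$ is a distribution whose support is the set of uncensored points, and every $B$ contains such a point. On the distributions carried by these points the log likelihood is strictly concave. Its Lagrange equations are $\nu^1\{t\}/F\{t\}+\sum_{B\ni t}\nu_B/F(B)=1$, and they hold by (2). $\square$

## 3 Outline of the efficiency proof.

Let $\phi_t(x)=1\{x>t\}$. For the original data, the score and information operators on $L^2(F_0)$ are $\mathsf Ag=E(g(T)\mid Y)$ and $\mathsf Ig=E(\mathsf Ag\mid T)$. Under (A1), $\mathsf I$ has an inverse of norm at most $1/\delta$, and the efficient influence function for $S_0(t)$ is
$$\tilde I_t=\mathsf A\mathsf I^{-1}\phi_t-S_0(t),$$
whether or not $G_0$ is known (van der Laan, 1996, section 3). An estimator $S_n$ is *efficient* if, for every $t\in[0,\tau]$,
$$S_n(t)-S_0(t)=\frac1n\sum_{i=1}^n\tilde I_t(Y_i)+o_P(n^{-1/2}).$$
It is *supnorm efficient* if, for suitable versions of the $\tilde I_t$, the remainder is uniform in $t$ and $\{\tilde I_t\}$ is a Donsker class. We use outer probabilities where needed.

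For a regular pair representing $\nu$, the corresponding operators are
$$Ag(t)=g(t),\qquad Ag(B)=F(g\mid B),\qquad Ig=Hg+\sum_B\lambda_BF(g\mid B)1_B.$$
They satisfy
$$\nu(Ag)=Fg,\qquad \nu(Ag_1\,Ag_2)=F(g_1\,Ig_2). \tag{3}$$
The letters $M$ and $c$ denote positive constants that may change from line to line. In lemmas 3.1–3.3 they depend only on $\gamma$, and elsewhere only on $\delta$. They never depend on the grid.

**Lemma 3.1** *For a $\gamma$-regular pair, $I$ is a bijection of the bounded measurable functions on $\mathcal X$, and*
$$\|I^{-1}\phi\|\le M\|\phi\|,\qquad F|I^{-1}\phi|\le MF|\phi|.$$
*Put $\psi_\phi=AI^{-1}\phi$. There is a positive linear map $\phi\mapsto\bar\psi_\phi$ with $|\psi_\phi|\le\bar\psi_{|\phi|}$, such that $\bar\psi_\phi\le M$ and $\nu\bar\psi_\phi\le MF\phi$ whenever $0\le\phi\le1$.*

**Proof.** See section 6.1.

By (3), $\nu\psi_\phi=F\phi$. Next we change the data from $\nu$ to $\nu+\sigma$. We allow $\sigma$ to be a complex measure, so that Cauchy's estimates will bound all derivatives at once. Define
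$$\|\sigma\|_*=\max_B\frac{|\sigma^1|(B)}{F(B)}+\sup_{t\in\mathcal X}\sum_{B\ni t}\frac{|\sigma_B|}{F(B)}.$$
For a bounded complex function $w$ on $\mathcal X$, define
$$dF^w=\frac{1+w}{H}\,d(\nu^1+\sigma^1),\qquad 
\Psi(w)=\frac H{1+w}+\sum_B\frac{\nu_B+\sigma_B}{F^w(B)}1_B-1.$$
The self-consistency equation for $\nu+\sigma$ is $\Psi(w)=0$.

**Lemma 3.2** (Stability). *There are $r,c,M>0$ with the following property. For every $\gamma$-regular pair and every $\sigma$ with $\|\sigma\|_*\le c$, the map $\Psi$ has a unique zero $w_\sigma$ in the ball $\|w\|\le r$. Put $F_\sigma=F^{w_\sigma}$ and $\lambda_{\sigma,B}=(\nu_B+\sigma_B)/F_\sigma(B)$. Then, for bounded $\phi$:*

*(i) $\|w_\sigma\|\le M\|\sigma\|_*$, and $\|w_\sigma-w\|\le M\|\Psi(w)\|$ whenever $\|w\|\le r$.*

*(ii) $F|w_\sigma|+\|F_\sigma-F\|_1+\sum_BF(B)|\lambda_{\sigma,B}-\lambda_B|\le M\|\sigma\|_1$.*

*(iii) $|(F_\sigma-F)\phi-\sigma\psi_\phi|\le M\|\phi\|\,\|\sigma\|_*\|\sigma\|_1$.*

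*(iv) $z\mapsto F_{z\sigma}\phi$ is holomorphic for $|z|\,\|\sigma\|_*<c$.*

*(v) If $\nu+\sigma\ge0$, then $(F_\sigma,\lambda_\sigma)$ is $\gamma/2$-regular and represents $\nu+\sigma$, with $H_\sigma=H/(1+w_\sigma)$.*

**Proof.** See section 6.2.

The next lemma contains the cancellation that produces the exponent $3/4$. We write $\delta_y$ for the unit mass at $y$.

**Lemma 3.3** (The second order terms cancel). *Let $(F,\lambda)$ be $\gamma$-regular with $F$ finitely supported. Let $0<m\le\min_BF(B)$ and $\|\phi\|\le1$. For $y$ with $\nu\{y\}>0$, expand*
$$F_{z\delta_y}\phi=F\phi+\sum_{k\ge1}\theta_k(y)z^k,\qquad |z|<cm.$$
*Then $|\theta_k|\le M(cm)^{1-k}$, $\theta_1=\psi_\phi$, and $\nu\theta_2=0$.*

**Proof.** We have $\|z\delta_y\|_*\le|z|/m$. By lemma 3.2, $(F_{z\delta_y}-F)\phi$ is holomorphic on the disc and bounded by $M|z|$. Cauchy's estimates give the bound on $\theta_k$, and part (iii) identifies $\theta_1$.

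Work in the finite dimensional space $L^2(\nu)$. Let $\Pi$ be the orthogonal projection on the range of $A$, and let $e_y=1_{\{y\}}/\nu\{y\}$. For small $z$ write $F_{z\delta_y}=(1+b_z)F$ and $Ab_z=a_1z+a_2z^2+\cdots$. The $a_k$ lie in the range of $A$, and (3) gives $\theta_k(y)=\nu(a_k\psi_\phi)$. Integrating the equation $\Psi=0$ against $g\,dF$ gives
$$\nu\left[\left(\frac{1+ze_y}{1+Ab_z}-1\right)Ag\right]=0\quad\text{for all }g.$$
The coefficients of $z$ and $z^2$ yield
$$a_1=\Pi e_y,\qquad a_2=\Pi\big((\Pi e_y)^2-e_y\Pi e_y\big).$$
The kernel $\pi(y,x)=\Pi e_y(x)$ is symmetric. Since $\Pi^2=\Pi$, it satisfies $\sum_y\nu\{y\}\pi(y,x)^2=\pi(x,x)$. Also $\sum_y\nu\{y\}e_y(x)\pi(y,x)=\pi(x,x)$. Hence the sum of $a_2$ over $y$ with weights $\nu\{y\}$ is zero, and so is that of $\theta_2(y)$. $\square$

The proof of efficiency now has three steps.

**Regularity of the fitted pair.** With high probability the empirical distribution is represented by a regular pair, whose influence functions are uniformly close to those of $(F_0,\lambda_0)$.

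**Leave-one-out expansion.** We freeze the grid and write the error at sample size $n$ as the sum of the changes between sizes $j-1$ and $j$, over all $j>n$. By lemma 3.3, the nonlinear part of this sum is a reverse martingale plus a drift of order $(nh)^{-2}$.

**Approximation condition.** As $h\to0$, the linear part approaches the empirical process of the $\tilde I_t$, uniformly in $t$.

## 4 Proof of efficiency of the SOR-NPMLE.

We assume (A1) and (A2) throughout. In sections 4.1 and 4.2 we fix $n\ge3$ and the grid, and we suppose that $nh\ge M_0\log n$ for a sufficiently large $M_0=M_0(\delta)$. There the constants in $O(\cdot)$ depend only on $\delta$.

Extend $Y_1^h,\dots,Y_n^h$ to an infinite i.i.d. sequence. For $j\ge n$, let $P_j$ and $F_j$ be the empirical distribution and the SOR-NPMLE of its first $j$ terms, so that $F_n=F_n^h$. Put
$$d\tilde F_j=dP_j^1/H_0,\qquad \varepsilon_j=\sqrt{\log j/(jh)}.$$
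A subscript $0$ on $I,\psi,\bar\psi$ refers to the pair $(F_0,\lambda_0)$.

We use Bernstein's inequality in the following form. If $|f|\le b$ and $P_0f^2\le v$, then with probability at least $1-2e^{-x}$,
$$|(P_j-P_0)f|\le\sqrt{2vx/j}+bx/j. \tag{4}$$

### 4.1 Regularity of the fitted pair.

Let $\mathcal D$ be a nonrandom set of at most $n^3$ real functions with $\|\phi\|\le1$.

**Lemma 4.1** *For each $j\ge n$ there is an event $\Omega_j$, determined by $P_j$ and of probability at least $1-j^{-4}$, on which $P_j$ is represented by a $\delta/4$-regular pair $(F_j,\lambda_j)$. On $\Omega_j$, for all $B\in\mathcal B$ and $\phi\in\mathcal D$,*
$$dF_j=(1+O(\varepsilon_j))\,d\tilde F_j,\qquad F_j(B)=(1+O(\varepsilon_j))F_0(B),\qquad \|\psi_{j,\phi}-\psi_{0,\phi}\|\le M\varepsilon_j,$$
*where $\psi_{j,\phi}$ belongs to the pair $(F_j,\lambda_j)$.*

**Proof.** Let $g$ range over the constant $1$ and the functions $I_0^{-1}\phi$, $\phi\in\mathcal D$. These are bounded by $M$. Let $\Omega_j$ be the event that, for all such $g$, all $B$ and all $t$,
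$$\left|\frac{\tilde F_j(g1_B)}{F_0(B)}-F_0(g\mid B)\right|\le M\varepsilon_j,\qquad
\left|\sum_{B\ni t}\Big(\frac{P_{j,B}}{F_0(B)}-\lambda_{0,B}\Big)F_0(g\mid B)\right|\le M\varepsilon_j. \tag{5}$$
Each expression has the form $(P_j-P_0)f$ with $|f|\le M/h$ and $P_0f^2\le M/h$. For the second one this uses $\sum_{B\ni t}\lambda_{0,B}\le1$. Since $t$ matters only through its grid cell, there are at most $j^6$ expressions. Inequality (4) with $x=11\log j$ gives the probability bound.

Work on $\Omega_j$ and put $\tilde\lambda_B=P_{j,B}/\tilde F_j(B)$. Taking $g=1$ in (5) shows that $\tilde F_j(B)=(1+O(\varepsilon_j))F_0(B)$ and that $\tilde H=1-\sum_B\tilde\lambda_B1_B=H_0+O(\varepsilon_j)$. As $\varepsilon_j\le M_0^{-1/2}$, the pair $(\tilde F_j,\tilde\lambda)$ is $\delta/2$-regular.

If $\nu$ is the measure that this pair represents, then $P_j=\nu+\sigma$ with $d\sigma^1=(H_0-\tilde H)d\tilde F_j$ and $\sigma_B=0$. Thus $\|\sigma\|_*=O(\varepsilon_j)$. Lemmas 3.2 and 2.1 give the regular pair $(F_j,\lambda_j)$ and the first two assertions. They also give
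$$H_j=H_0+O(\varepsilon_j),\qquad \lambda_{j,B}=(1+O(\varepsilon_j))P_{j,B}/F_0(B).$$

The first part of (5) now yields $F_j(g\mid B)=F_0(g\mid B)+O(\varepsilon_j)$. The second part then yields $\|(I_j-I_0)g\|\le M\varepsilon_j$. For $g=I_0^{-1}\phi$ we have $I_j^{-1}\phi-g=I_j^{-1}(I_0-I_j)g$, which is $O(\varepsilon_j)$ by lemma 3.1. Together with the bound on $F_j(g\mid B)$, this proves the last assertion. $\square$

### 4.2 Leave-one-out expansion.

The remainder to be bounded is
$$R_j(\phi)=F_j\phi-P_j\psi_{0,\phi}=(F_j-F_0)\phi-(P_j-P_0)\psi_{0,\phi}.$$
On $\Omega_j$ the pair $(jF_j,\lambda_j)$ represents the counting measure $jP_j$. Let $\theta_{k,j}$ be the coefficients of lemma 3.3 for this pair, with $m=\delta jh/2$.

**Lemma 4.2** *With probability at least $1-Mn^{-3}$, all $\Omega_j$ with $j\ge n$ occur and, for every $\phi\in\mathcal D$,*
$$R_n(\phi)=-\sum_{j>n}\frac{P_j\theta_{3,j}}{j-1}+O\left(\frac1{(nh)^3}+\frac{\log n}{n\sqrt h}\right). \tag{6}$$
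*The sum is $O((nh)^{-2})$.*

**Proof.** Fix $\phi$ and drop it from the notation. On $\Omega_j$ we have $cm\ge2$ if $M_0$ is large, so we may take $y=Y_j^h$ and $z=-1$ in lemma 3.3. By lemmas 3.2(v) and 2.1, the resulting measure is $(j-1)F_{j-1}$. Hence
$$(j-1)F_{j-1}\phi=jF_j\phi-\psi_j(Y_j^h)+\rho_j(Y_j^h),\qquad \rho_j=\sum_{k\ge2}(-1)^k\theta_{k,j}.$$
Lemma 3.3 gives $|\rho_j|\le M/(jh)$ and $|\theta_{3,j}|\le M(jh)^{-2}$. Because $P_j\theta_{2,j}=0$, it also gives
$$P_j\rho_j=-P_j\theta_{3,j}+O((jh)^{-3}). \tag{7}$$
Put $\xi_j=\rho_j-\psi_j+\psi_0$, so that $|\xi_j|\le M\varepsilon_j$ on the sample. Using $F_j\phi=P_j\psi_j$ and $(j-1)P_{j-1}\psi_0=jP_j\psi_0-\psi_0(Y_j^h)$, we obtain
$$R_{j-1}-R_j=\frac{\xi_j(Y_j^h)-P_j\xi_j}{j-1}+\frac{P_j\rho_j}{j-1}\quad\text{on }\Omega_j. \tag{8}$$

Let $U_j$ equal the first term on the right on $\Omega_j$, and zero elsewhere. Let $\mathcal F_j$ be the $\sigma$-field generated by $P_j,Y_{j+1}^h,Y_{j+2}^h,\dots$. These $\sigma$-fields decrease, and $U_j$ is $\mathcal F_{j-1}$-measurable. The event $\Omega_j$ and the function $\xi_j$ are determined by $P_j$, and by exchangeability the conditional law of $Y_j^h$ given $\mathcal F_j$ is $P_j$. Therefore $E(U_j\mid\mathcal F_j)=0$.

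Moreover $|U_j|\le M\varepsilon_j/j$, and $\sum_{j>n}\varepsilon_j^2/j^2\le M\log n/(n^2h)$. The Azuma–Hoeffding inequality, applied to $U_N,U_{N-1},\dots,U_{n+1}$, gives for every $N$
$$\Pr\Big(\Big|\sum_{j=n+1}^NU_j\Big|>x\Big)\le2\exp(-cx^2n^2h/\log n). \tag{9}$$

On $\bigcap_{j\ge n}\Omega_j$ we have $R_N\to0$ almost surely, by lemma 4.1 and the strong law of large numbers. Summing (8) shows that on this event $\sum_{j=n+1}^NU_j$ converges to $R_n-\sum_{j>n}P_j\rho_j/(j-1)$. By Fatou's lemma, the probability that the event occurs and this limit exceeds $x$ in absolute value is also bounded by the right side of (9). Take $x=M\log n/(n\sqrt h)$, sum over $\mathcal D$, and use (7). $\square$

To pass to all $t$ we use brackets. For $0<\eta\le1$, the functions $\phi_t$ are covered by at most $M\eta^{-2}$ brackets $[\phi_-,\phi_+]$ of indicators with $F_0(\phi_+-\phi_-)\le\eta$. These are obtained by cutting each axis into $O(1/\eta)$ intervals whose interiors have marginal mass at most $\eta/2$. With $\Delta=\phi_+-\phi_-$, every $\phi_t$ in the bracket satisfies
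$$|\psi_{0,\phi_t}-\psi_{0,\phi_-}|\le\bar\psi_{0,\Delta},\qquad 0\le\bar\psi_{0,\Delta}\le M,\qquad P_0\bar\psi_{0,\Delta}\le M\eta. \tag{10}$$

**Corollary 4.1** *With probability at least $1-n^{-2}$,*
$$\sup_t|R_n(\phi_t)|\le M\left(\frac1{(nh)^2}+\frac{\log n}{n\sqrt h}\right).$$

**Proof.** Take $\eta=1/n$ and apply lemma 4.2 to the lower ends of the brackets. On $\Omega_n$,
$$|R_n(\phi_t)-R_n(\phi_-)|\le2\tilde F_n\Delta+P_n\bar\psi_{0,\Delta}.$$
The right side is an average of i.i.d. variables in $[0,M]$ with mean at most $M/n$. By (4), it is at most $M\log n/n$ for all brackets, outside an event of probability $n^{-3}$. Finally, $n\ge M_0$ is large enough to absorb the constant in the probability bound. $\square$

### 4.3 Approximation condition.

**Lemma 4.3** *If (A3) holds and $h\to0$, then $E(\psi_{0,\phi}(Y^h)-\mathsf A\mathsf I^{-1}\phi(Y))^2\to0$ for every bounded $\phi$.*

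**Proof.** Regard all variables as elements of $L^2(F_0\times G_0)$, and let $A_0$ be the score operator of $(F_0,\lambda_0)$. By the independence of $T$ and $C$,
$$A_0g=E(g(T)\mid C,Y^h),\qquad \mathsf Ag=E(g(T)\mid C,Y).$$

The probability of (1) tends to zero. Indeed, if $T_q<C_q$, then $\lceil T_q\rceil\le C_q$ once the mesh is small. If $T_q=C_q$, the common value is almost surely a common atom, and (A3) applies. So, with probability tending to one, $Y^h$ determines $D$ exactly and each coordinate of $T\wedge C$ to within $h/\delta$.

Consequently every bounded continuous function of $(C,Y)$ is an $L^2$ limit of functions of $(C,Y^h)$. By density, the same holds for every square integrable function of $(C,Y)$. Since $(C,Y^h)$ is a function of $(C,Y)$, it follows that $A_0g\to\mathsf Ag$, and hence $I_0g\to\mathsf Ig$, for each $g\in L^2(F_0)$.

On $L^2(F_0)$ the norm of $I_0^{-1}$ is at most $1/\delta$, because $F_0(gI_0g)\ge\delta F_0g^2$. Therefore
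$$I_0^{-1}\phi-\mathsf I^{-1}\phi=I_0^{-1}(\mathsf I-I_0)\mathsf I^{-1}\phi\to0.$$
As $A_0$ is a contraction, the lemma follows. $\square$

Put $V_n^h(t)=\sqrt n(P_n-P_0)\psi_{0,\phi_t}$ and $V_n(t)=n^{-1/2}\sum_i\tilde I_t(Y_i)$.

**Lemma 4.4** *We have $\|V_n^h\|=O_P(1)$. If (A3) holds and $h\to0$, then the $\tilde I_t$ have versions that form a Donsker class, and $\|V_n^h-V_n\|=o_P(1)$.*

**Proof.** By (10), the class $\{\psi_{0,\phi_t}\}$ is bounded by $M$ and has $L^2(P_0)$ bracketing numbers at most $M\epsilon^{-4}$ for $\epsilon\le1$. The semimetric $\varrho(s,t)=(F_0|\phi_s-\phi_t|)^{1/2}$ is totally bounded, and lemma 3.1 gives $P_0(\psi_{0,\phi_s}-\psi_{0,\phi_t})^2\le M\varrho(s,t)^2$.

We use lemma 19.34 of van der Vaart (1998). Consider a class bounded by $b$, with second moments below $\eta^2$ and $L^2$ bracketing numbers $N(\epsilon)$. Once $n\eta^2\ge b^2(1+\log N(\eta))$, the expected supremum of its empirical process is at most a universal constant times $\int_0^\eta\sqrt{1+\log N(\epsilon)}\,d\epsilon$. This gives the first assertion. Applied to differences, it gives for $\eta\le1/2$
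$$E\sup_{\varrho(s,t)<\eta}|V_n^h(s)-V_n^h(t)|\le M\eta\sqrt{\log(1/\eta)}\quad\text{for }n\ge n(\eta), \tag{11}$$
where $n(\eta)$ does not depend on the grid.

Fix the sample size in (11) and let the grid run through the given sequence. By lemma 4.3, (11) holds for $V_n$ on every finite set of indices. By monotone convergence it holds on a countable $\varrho$-dense set $\mathcal T$, on which we choose versions of $\tilde I_t$ bounded by $M$.

For $t\notin\mathcal T$, choose $t_k\in\mathcal T$ with $\varrho(t_k,t)\le2^{-k}$. Then $\tilde I_{t_k}\to\tilde I_t$ almost everywhere. As our version of $\tilde I_t$ we take the pointwise limit along a fixed free ultrafilter, which is measurable for the completed law of $Y$. For every sample, $V_n(t)$ is the limit of $V_n(t_k)$ along this ultrafilter. Hence (11) holds for $V_n$ on all of $[0,\tau]$, and the class is Donsker.

Both processes are thus asymptotically equicontinuous for $\varrho$. By lemma 4.3 their difference tends to zero in $L^2$ at each $t$, and therefore it tends to zero uniformly in probability. $\square$

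### 4.4 Unobserved censoring times.

Given $Y_1,\dots,Y_n$, draw independent vectors $C_i'\in[0,\tau]$ compatible with the observations. This means that a coordinate of $C_i'$ equals the observed time if that coordinate is censored, and is at least the observed time otherwise. The laws of the draws may depend on all the data. Let $F_n'$ and $S_n'$ be the estimators computed from
$$Y_i'=\mathrm{Id}^h(\Phi(T_i,\lfloor C_i'\rfloor)),$$
and let $P_n'$ be the empirical distribution of the $Y_i'$. Drawing from an estimate of $G_0$ is the simulation method proposed by van der Laan. Setting each unknown coordinate of $C$ equal to that of $\tau$ gives $S_n'=S_n^\circ$.

Let $Q_i$ and $Q_i'$ be the conditional laws of $Y_i^h$ and $Y_i'$ given $Y_1,\dots,Y_n$. We measure the simulation error by
$$d_n=\frac1n\sum_i\|Q_i-Q_i'\|_1,$$
and we assume:

**(A4)** There are numbers $\omega_n$ with $\omega_n\log(2/h_n)\to0$ such that, almost surely, $\Pr(Y^h\ne Y^\circ\mid T)\le\omega_n$ and $Q_i'(\mathcal Y\setminus\{Y_i^\circ\})\le\omega_n$ for all $i$.

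Comparing both laws with the unit mass at $Y_i^\circ$ shows that $Ed_n\le4\omega_n$. By (1), the first inequality in (A4) holds with $\omega_n=O(h_n)$ if the distribution function of $C_q$ is Lipschitz on $(0,\tau_q)$ for $q=1,2$.

**Lemma 4.5** *Assume (A4) and $nh/\log n\to\infty$. The samples $(Y_i,Y_i^h)_{i\le n}$ and $(Y_i,Y_i')_{i\le n}$ can be coupled, with the same $Y_i$, so that $\sigma=P_n'-P_n$ satisfies*
$$E(\|\sigma\|_1\mid Y_1,\dots,Y_n)\le d_n,\qquad \|\sigma\|_*=o_P(1),$$
*where $\|\cdot\|_*$ refers to $(F_n,\lambda_n)$. With probability tending to one, $F_n'=(F_n)_\sigma$ and $\|F_n'-F_n\|_1\le M\|\sigma\|_1$.*

**Proof.** Given $Y$, the vectors $T$ and $C$ are independent. So, given all $(T_i,Y_i)$, the $Y_i^h$ are independent with laws $Q_i$, and the $Y_i'$ are independent with laws $Q_i'$. Couple each pair maximally, independently over $i$. Then $Y_i^h\ne Y_i'$ with conditional probability $\frac12\|Q_i-Q_i'\|_1$, which gives the first bound.

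Let $B(t)$ be the smallest vertical strip containing $t$. To each column associate the function $f$ equal to $1/F_0(B(t))$ on that column and zero elsewhere. Then $f\le1/(\delta h)$. If $p_0\ge p_1\ge\cdots$ are the masses of the strips in the column and $p_{K_2}=0$, then
$$F_0f=\sum_{l<K_2}\frac{p_l-p_{l+1}}{p_l}\le1+\log\frac1{\delta h}.$$
Define functions for the rows in the same way, and add the constant $1/\delta$ to the list to account for quadrants.

Each of $Y_i^h$ and $Y_i'$ is either $T_i$ or a set containing $T_i$. On $\Omega_n$ we have $F_n(B)\ge F_0(B)/2$, and therefore
$$\|\sigma\|_*\le M\max_f\frac1n\sum_i\big(1\{Y_i^h\ne Y_i^\circ\}+1\{Y_i'\ne Y_i^\circ\}\big)f(T_i).$$
By (A4), each of the two sums is stochastically dominated by $\sum_i\zeta_if(T_i)$, where the $\zeta_i$ are i.i.d. Bernoulli$(\omega_n)$ and independent of the $T_i$. By (4) and a union bound, the maximum is at most $M(\omega_n\log(2/h)+\log n/(nh))$ with probability tending to one. Now apply lemmas 3.2 and 2.1. $\square$

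### 4.5 Two examples.

Let $\tau=(1,1)$. Let $\mu$ put mass $1/2$ uniformly on $(0,1)$ and mass $1/2$ at $1$, and let $F_0=\mu\times\mu$. Use the uniform grid of width $h=1/K$, with $K$ even. Both models below satisfy (A1)–(A3) with $\delta=1/4$, and in both the censoring marginals are Lipschitz on $(0,1)$. We assume $h\to0$ and $nh/\log n\to\infty$.

**Lemma 4.6** *Let $C$ be uniform on $\{(1,1),(1,0),(0,1)\}$. Let $\phi(t)=\chi(t_1)\chi(t_2)$, where $\chi=1_{(1/2,1]}-3/4$. Then*
$$R_n(\phi)=-\frac{9}{32(nh)^2}+o_P\big(n^{-1/2}+(nh)^{-2}\big).$$

**Proof.** See section 6.3.

**Lemma 4.7** *Let $C_1\sim\mu$ and $C_2=1$. With probability tending to one,*
$$S_n^\circ(\tfrac12,0)-S_n^h(\tfrac12,0)\le-h/25.$$

**Proof.** See section 6.4.

## 5 Results.

Recall that $S_n^h$ uses censoring times that are observed or drawn with a known $G_0$. The estimators $S_n'$ and $S_n^\circ$ need only $Y_1,\dots,Y_n$. The process $V_n^h$ is the empirical process of the influence functions for the reduced data.

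**Theorem 5.1** *Assume (A1) and (A2).*

**Expansion.** *There are $M_0$ and $M$, depending only on $\delta$, such that if $n\ge3$ and $nh\ge M_0\log n$, then with probability at least $1-n^{-2}$*
$$\big\|\sqrt n(S_n^h-S_0)-V_n^h\big\|\le M\left(\frac1{n^{3/2}h^2}+\frac{\log n}{\sqrt{nh}}\right).$$

**Uniform consistency.** *If $nh_n/\log n\to\infty$, then*
$$\|S_n^{h_n}-S_0\|=O_P\big(n^{-1/2}+(nh_n)^{-2}\big).$$

**Efficiency.** *If also (A3) holds, $h_n\to0$ and $n^{3/4}h_n\to\infty$, then $S_n^{h_n}$ is supnorm efficient. In particular, $\sqrt n(S_n^{h_n}-S_0)$ converges weakly in $\ell^\infty[0,\tau]$ to a tight centered Gaussian process with covariance $E\,\tilde I_s\tilde I_t$.*

**Proof.** The expansion is corollary 4.1. By treating the cases $nh\ge\log^3n$ and $1\le nh<\log^3n$ separately, we see that
$$\frac{\log n}{n\sqrt h}=o\big(n^{-1/2}+(nh)^{-2}\big). \tag{12}$$
The other two statements now follow from lemma 4.4. $\square$

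**Theorem 5.2** (Unobserved censoring times). *Assume (A1)–(A3), $h_n\to0$ and $n^{3/4}h_n\to\infty$.*

*(a) If (A4) holds and $\sqrt n\,d_n\to0$ in probability, then $S_n'$ is supnorm efficient. The condition on $d_n$ holds whenever $\sqrt n\,\omega_n\to0$.*

*(b) If the distribution function of $C_q$ is Lipschitz on $(0,\tau_q)$ for $q=1,2$, and $\sqrt n\,h_n\to0$, then $S_n^\circ$ is supnorm efficient.*

**Proof.** Lemma 4.5 and the conditional Markov inequality give $\|S_n'-S_n^h\|=o_P(n^{-1/2})$ under the coupling. Supnorm efficiency depends only on the joint law of an estimator and the $Y_i$, so (a) follows from theorem 5.1. Part (b) is the case $Y_i'=Y_i^\circ$, $\omega_n=O(h_n)$. $\square$

**Theorem 5.3** (Sharpness). *Use the grids of section 4.5, with $h_n\to0$ and $nh_n/\log n\to\infty$.*

*(a) In the model of lemma 4.6 we have $S_n^h=S_n^\circ$, and this estimator is efficient if and only if $n^{3/4}h_n\to\infty$.*

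*(b) In the model of lemma 4.7, $S_n^\circ$ is efficient only if $\sqrt n\,h_n\to0$.*

**Proof.** In (a), $C$ lies on the grid, so $Y^h=Y^\circ$. Sufficiency is theorem 5.1. The function $\phi$ of lemma 4.6 is a linear combination of four functions $\phi_t$. Efficiency and lemma 4.3 would therefore give $R_n(\phi)=o_P(n^{-1/2})$, and by lemma 4.6 this forces $\sqrt n(nh_n)^{-2}\to0$.

In (b), suppose that $\sqrt n\,h_n$ stays away from zero along a subsequence. Along it $S_n^h$ is efficient, while $S_n^\circ-S_n^h$ is not $o_P(n^{-1/2})$ at $(\frac12,0)$, by lemma 4.7. So $S_n^\circ$ is not efficient. $\square$

Sharpness here means that the bandwidth conditions cannot be relaxed over the class of models considered. Particular models may allow more. Theorem 5.2(a) confirms van der Laan's conjecture on simulated censoring times under (A4) and the condition on $d_n$. It does not cover arbitrary estimates of $G_0$ at arbitrary bandwidths.

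## 6 Technical lemmas.

### 6.1 Proof of lemma 3.1.

Let $Ig=\phi$, with $g$ real and bounded and $\|\phi\|\le1$. From $\gamma Fg^2\le F(gIg)$ we get $Fg^2\le\gamma^{-2}F(\mathcal X)$. By the Cauchy–Schwarz inequality, $|F(g\mid B)|\le\gamma^{-3/2}$ for every quadrant. Write
$$Hg=f-\alpha-\beta.$$
Here $\alpha$ and $\beta$ are the contributions of the vertical and horizontal strips to $\sum_B\lambda_BF(g\mid B)1_B$, and $f$ is $\phi$ minus the contribution of the quadrants. Thus $\|f\|\le1+\gamma^{-3/2}$. We claim the maximum principle
$$\|\alpha\|\le(1-e^{-1/\gamma})L,\qquad L=\|f-\beta\|. \tag{13}$$

Fix a column. Let $B_1\supset\dots\supset B_N$ be its vertical strips of positive weight, with weights $\lambda_1,\dots,\lambda_N$, and let $B_{N+1}=\emptyset$. The weights sum to at most one. Put $X_i=F(g1_{B_i})$. Within the column, $\alpha$ vanishes off $B_1$ and takes a constant value $\alpha_i$ on $B_i\setminus B_{i+1}$, where
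$$\alpha_0=0,\qquad \alpha_i-\alpha_{i-1}=\lambda_iX_i/F(B_i).$$

Suppose that $\max_i\alpha_i>0$, and let $p$ be the first index at which the maximum is attained. Then $X_p>0\ge X_{p+1}$. Put $s_i=L-\alpha_i$, so that $Hg\le s_i$ on $B_i\setminus B_{i+1}$. Since $X_p-X_{p+1}>0$, we must have $s_p>0$, and hence all $s_i$ are positive.

Let $\bar s_i=\max_{i\le k\le p}s_k$. For $1\le i\le p$,
$$X_i\le X_i-X_{p+1}\le F(B_i)\bar s_i/\gamma.$$
It follows that $s_{i-1}\le s_i+\lambda_i\bar s_i/\gamma$, and so $\bar s_{i-1}\le(1+\lambda_i/\gamma)\bar s_i$. Thus $L=s_0\le e^{1/\gamma}s_p$, which says that $\alpha_p\le(1-e^{-1/\gamma})L$. The same argument for $-g$ completes the proof of (13).

The inequality also holds with $\alpha$ and $\beta$ interchanged. The two together give $\max(\|\alpha\|,\|\beta\|)\le e^{1/\gamma}\|f\|$, and hence $\|g\|\le M$. In particular $I$ is injective. It is a finite rank perturbation of multiplication by $H$, so it is bijective.

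By the symmetry of $I$, $F(1_BI^{-1}\phi)=F(\phi\,I^{-1}1_B)$. Substituting this in the equation $Ig=\phi$ gives a bounded real kernel $\kappa$ with
$$I^{-1}\phi(s)=\frac{\phi(s)}{H(s)}+\int\kappa(s,t)\phi(t)\,F(dt).$$
The supremum norm bound implies $\int|\kappa(s,t)|F(dt)\le M$ for every $s$. The integral operator is symmetric, so $\kappa(s,t)=\kappa(t,s)$ for $F\times F$-almost all $(s,t)$. Hence $\int|\kappa(s,t)|F(ds)\le M$ for $F$-almost every $t$. This proves both norm bounds, also for complex $\phi$. By (3), the remaining assertions hold with
$$\bar\psi_\phi=A\Big(\phi/H+\int|\kappa(\cdot,t)|\phi(t)F(dt)\Big).\qquad\square$$

### 6.2 Proof of lemma 3.2.

Let $\|w\|\le1/2$ and $\|\sigma\|_*\le\gamma/6$. Then
$$\frac{F^w(B)}{F(B)}=1+F(w\mid B)+k_B,\qquad k_B=\frac1{F(B)}\int_B\frac{1+w}H\,d\sigma^1,\qquad |k_B|\le\frac14. \tag{14}$$
We decompose $\Psi(w)=-Iw+N(w)+\sum_BE_B(w)1_B$, where
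$$N(w)=\frac{Hw^2}{1+w}+\sum_B\frac{\lambda_BF(w\mid B)^2}{1+F(w\mid B)}1_B,$$
$$E_B(w)=\frac{\lambda_B+\sigma_B/F(B)}{1+F(w\mid B)+k_B}-\frac{\lambda_B}{1+F(w\mid B)}.$$
We have $\|N(w)\|\le2\|w\|^2$ and $F|N(w)|\le2\|w\|F|w|$. Also $|E_B(w)|\le M(|\sigma_B|+\lambda_B|\sigma^1|(B))/F(B)$. Since $\sum_B\lambda_B1_B\le1$, this gives
$$\sup_t\sum_{B\ni t}|E_B(w)|\le M\|\sigma\|_*,\qquad \sum_BF(B)|E_B(w)|\le M\|\sigma\|_1. \tag{15}$$

All these maps are holomorphic in $w$. Let $M_1\ge1$ be the constant of lemma 3.1 and put $r=1/(32M_1)$. By Cauchy's estimates, on the ball $\|w\|\le r$ the map $N$ has Lipschitz constant at most $8r$, and $\sum_BE_B1_B$ has Lipschitz constant at most $M\|\sigma\|_*$. For small $c$, the map
$$\Gamma(w)=w+I^{-1}\Psi(w)=I^{-1}\Big(N(w)+\sum_BE_B(w)1_B\Big)$$
is therefore a contraction with constant $1/2$ on this ball. It satisfies $\|\Gamma(0)\|\le M\|\sigma\|_*\le r/2$, so it maps the ball into itself. Its unique fixed point $w_\sigma$ obeys $\|w_\sigma-w\|\le2\|\Gamma(w)-w\|$. This proves (i).

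The iterates of $\Gamma$ started at zero converge uniformly in $\sigma$. They are holomorphic in $z$ when $\sigma$ is replaced by $z\sigma$, and real when $\sigma$ is real. This proves (iv). The equation $\Psi(w_\sigma)=0$ says that $H/(1+w_\sigma)=1-\sum_B\lambda_{\sigma,B}1_B$, so the relations (2) hold for $\nu+\sigma$ and $(F_\sigma,\lambda_\sigma)$. By (14), $F_\sigma(B)/F(B)=1+O(c)$ for all $B$, including $B=\mathcal X$. This proves (v).

The $L^1$ bound of lemma 3.1 and (15) give $F|w_\sigma|\le2rM_1F|w_\sigma|+M\|\sigma\|_1$. This bounds the first two terms in (ii). For the third, use (15) and
$$|\lambda_{\sigma,B}-\lambda_B|\le|E_B(w_\sigma)|+2\lambda_BF(|w_\sigma|\mid B).$$
The same inequality shows that $\sum_{B\ni t}|\lambda_{\sigma,B}-\lambda_B|\le M\|\sigma\|_*$ for all $t$.

Finally, let $g=I^{-1}\phi$. The relations (2) for $\nu+\sigma$ give
$$(\nu+\sigma)\psi_\phi=F_\sigma\phi+\sum_B(\lambda_{\sigma,B}-\lambda_B)\int_B\big(F(g\mid B)-g\big)\,dF_\sigma.$$
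The integrals do not change if $F_\sigma$ is replaced by $F_\sigma-F$. Hence the sum is at most $M\|g\|\,\|\sigma\|_*\|F_\sigma-F\|_1$ in absolute value. Since $\nu\psi_\phi=F\phi$, this proves (iii). $\square$

### 6.3 Proof of lemma 4.6.

By (6) with $\mathcal D=\{\phi\}$ and by (12), it suffices to show that, with probability tending to one,
$$P_j\theta_{3,j}=\big(\tfrac9{16}+o(1)\big)(jh)^{-2}\quad\text{uniformly in }j>n. \tag{16}$$
Indeed, $\sum_{j>n}1/((j-1)j^2)\sim1/(2n^2)$. All $o$-terms below are uniform in $j>n$ and in the sets, observations and complex numbers involved.

Only columns and rows occur as censored observations. All other sets have weight zero, also after the perturbations below, so from now on $B$ denotes a column or a row. We have $H_0=\lambda_{0,B}=1/3$ and $F_0(\phi\mid B)=0$. Put $m=jh$, $m_B=jF_0(B)\ge m/2$ and $(F,\lambda)=(jF_j,\lambda_j)$.

Apply lemma 4.1, and apply (4) with $x$ a multiple of $\log j$. With probability tending to one we then have, for all $j>n$,
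$$H=\tfrac13+o(1),\qquad \lambda_B=\tfrac13+o(1),\qquad F(B)=(1+o(1))m_B,\qquad F(\phi\mid B)=o(1). \tag{17}$$
In the same way, $F(B\cap B')\le M(jF_0(B)F_0(B')+\log j)$ for every column $B$ and row $B'$. Therefore
$$\frac{m\,F(B\cap B')}{m_Bm_{B'}}\le M\Big(h+\frac{\log j}m\Big)=o(1). \tag{18}$$

**An approximate solution.** Let $\sigma=z\delta_y$ with $|z|\le c_1m$, where $c_1$ is a small constant. Let
$$a(s)=\frac{1-\sqrt{1+s^2}}s=-\frac s2+O(s^3)$$
be the solution near zero of $(1-a)^{-1}+s=(1+a)^{-1}$.

If $y$ is uncensored, let $B_1$ and $B_2$ be its column and row. Define $x=x(z)$ and $a_1,a_2$ by
$$a_i=a(x/m_{B_i}),\qquad x(1-a_1-a_2)=3z. \tag{19}$$
We have $m/m_{B_i}\le2$. After rescaling by $m$, the inverse function theorem therefore gives a holomorphic solution with $|x|\le4|z|$, for a choice of $c_1$ that does not depend on $j$ or $y$.

If $y=B_1$ is censored, put $a_1=3z/(2m_{B_1}+3z)$, so that $(1+3z/m_{B_1})(1-a_1)=1+a_1$. In this case all terms involving $a_2$ or $B_2$ are omitted.

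In both cases $|a_i|\le M|z|/m_{B_i}$. Define $\hat w$ by
$$\frac1{1+\hat w}=1-a_11_{B_1}-a_21_{B_2}.$$
For small $c_1$ we have $\|\hat w\|\le r$. Also $F|\hat w|=O(m)$.

If $B$ crosses $B_i$, then $|a_i|F(B_i\cap B)/F(B)=o(1)$ by (18). Hence $1+F(\hat w\mid B)$ equals $(1-a_i)^{-1}+o(1)$ for $B=B_i$, and $1+o(1)$ for all other $B$. For uncensored $y$, the additional mass of $F^{\hat w}$ at $y$ is $(1+\hat w(y))z/H(y)=x+o(m)$. The definitions of the $a_i$ now show that
$$\frac{\nu_B+\sigma_B}{F^{\hat w}(B)}=\begin{cases}\frac13(1+a_i)+o(1),&B=B_i,\\[2pt] \frac13+o(1),&\text{otherwise.}\end{cases}$$
Each point lies in one column and one row, so $\|\Psi(\hat w)\|=o(1)$. By lemma 3.2(i), the exact solution $w=w_\sigma$ satisfies $\|w-\hat w\|=o(1)$.

**The contribution of the existing mass.** We show that $F(\phi w)=o(m)$, using $w=w/(1+w)+w^2/(1+w)$. Since $Hw/(1+w)=\sum_B(\lambda_{\sigma,B}-\lambda_B)1_B$, lemma 3.2(ii) and (17) give
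$$F\Big(\frac{\phi w}{1+w}\Big)=3\sum_B(\lambda_{\sigma,B}-\lambda_B)F(B)F(\phi\mid B)+o(m)=o(m).$$
In the second term we may replace $w$ by $\hat w$, at a cost of at most $M\|w-\hat w\|(F|w|+F|\hat w|)=o(m)$. Moreover,
$$\frac{\hat w^2}{1+\hat w}=\sum_i\frac{a_i^2}{1-a_i}1_{B_i}+O(|a_1a_2|)1_{B_1\cap B_2}.$$
By (17) and (18), the integral of this function against $\phi\,dF$ is $o(m)$.

**The third coefficient.** It follows that $(F_{z\delta_y}-F)\phi$ equals $\phi(y)x(z)+o(m)$ for uncensored $y$, and $o(m)$ for censored $y$. Put $b=1/m_{B_1}+1/m_{B_2}$. Equation (19) reads $x+bx^2/2+O(x^4)=3z$, so the coefficient of $z^3$ in $x(z)$ is $27b^2/2$.

Let $\mu_k$ be the $\mu$-mass of the $k$th grid interval, and let $\chi_k$ be the value of $\chi$ on it. Cauchy's formula on the circle $|z|=c_1m$ gives, for uncensored $y$ in cell $(k,l)$,
$$m^2\theta_{3,j}(y)=\frac{27}2\chi_k\chi_l\Big(\frac h{\mu_k}+\frac h{\mu_l}\Big)^2+o(1).$$
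For censored $y$ it gives $m^2\theta_{3,j}(y)=o(1)$. The leading term is a bounded nonrandom function of $y$. By (4), its $P_j$-mean may be replaced by its $P_0$-mean, uniformly in $j>n$. Since $\sum_k\mu_k\chi_k=0$ and $h\sum_k\chi_k=-1/4$, that mean is
$$\frac13\cdot\frac{27}2\sum_{k,l}\mu_k\mu_l\chi_k\chi_l\Big(\frac h{\mu_k}+\frac h{\mu_l}\Big)^2=9\Big(h\sum_k\chi_k\Big)^2=\frac9{16}.$$
This proves (16). $\square$

### 6.4 Proof of lemma 4.7.

Let $\phi=\phi_{(1/2,0)}$ and $Y_i'=Y_i^\circ$. Condition (A4) holds with $\omega_n=h$, and no change of coupling is needed in lemma 4.5. Thus $\|\sigma\|_1=O_P(h)$ and $\|\sigma\|_*=o_P(1)$. Lemmas 3.2(iii) and 4.1 give
$$(F_n'-F_n)\phi=\frac1n\sum_i\big(\psi_{0,\phi}(Y_i^\circ)-\psi_{0,\phi}(Y_i^h)\big)+o_P(h).$$
The average has variance $O(h/n)=o(h^2)$, so it remains to bound its mean.

Only horizontal strips have positive weight. Fix a row, with strips $B_0\supset B_1\supset\cdots$ and weights $\lambda_0,\lambda_1,\dots$. Let $g=I_0^{-1}\phi$ and $t\in B_k\setminus B_{k+1}$. Then
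$$\phi(t)=H_0(t)g(t)+\sum_{i\le k}\lambda_iF_0(g\mid B_i).$$
On $B_k$ the function $H_0+\sum_{i>k}\lambda_i1_{B_i}$ has the constant value $H_0(t)$. Averaging $I_0g=\phi$ over $B_k$ therefore gives
$$F_0(\phi\mid B_k)=H_0(t)F_0(g\mid B_k)+\sum_{i\le k}\lambda_iF_0(g\mid B_i).$$
Subtracting the two equations, we obtain
$$\psi_{0,\phi}(t)-\psi_{0,\phi}(B_k)=\frac{\phi(t)-F_0(\phi\mid B_k)}{H_0(t)}.$$
This is zero if $t_1>1/2$, and at most $-3/4$ if $t_1\le1/2$.

The observations differ exactly when $u_k<T_1\le C_1<u_{k+1}$ for some $k$, and then $Y^\circ=T$ and $Y^h=B_k$. For each $k$ this event has probability $h^2/8$, and $1/(2h)$ grid intervals lie in $(0,1/2]$. The mean is therefore at most $-3h/64<-h/25$. $\square$

## 7 Bibliographic remarks.

The inconsistency of the NPMLE was shown by Tsai, Leurgans and Crowley (1986). The explicit estimators of Dabrowska (1988) and of Prentice and Cai (1992) converge at rate $n^{-1/2}$ in the supremum norm. They are efficient under complete independence but not in general; see Gill, van der Laan and Wellner (1995).

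The closest work is van der Laan (1996), whose numbering we cite from the preprint version. The estimator, the reduction to a rectangle, the strip condition in (A2), the simulation of censoring times and the resolvent argument at the end of lemma 4.3 are his. Lemma 3.2(iii) is a perturbed form of his identity for linear parameters in convex models. His proof controls the variation norm of the estimated influence function, and the powers of $h$ lost there account for the exponent $1/18$. The expansion of section 4.2 avoids this norm.

Moodie and Prentice (2005) proposed an adjustment of the repaired NPMLE, and Prentice (2014) reformulated the likelihood so that its maximizer is unique. Quale, van der Laan and Robins (2006) constructed estimators that are efficient when a working model is correct. Ertefaie, Li and van der Laan (2026) estimate the conditional distributions on the half-lines by a targeted highly adaptive lasso and insert them in the self-consistency equation. They prove weak convergence as a process, and they note that their estimator need not be efficient.

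Several ideas in our proof have precedents elsewhere. The representation (2) of an empirical distribution reflects the fact that coarsening at random leaves the law of the data essentially unrestricted (Gill, van der Laan and Robins, 1997). Measuring bias by deleting observations is the jackknife of Quenouille (1956). Stute and Wang (1993) used reverse supermartingales in the sample size for Kaplan–Meier integrals. The identity $\nu\theta_2=0$ is an empirical counterpart of the vanishing first order bias in generalized linear models with identity link, which can be read from the formulas of Cordeiro and McCullagh (1991). Lin, Su, Mou, Ding and Wainwright (2024) use a jackknife correction to take Z-estimators beyond dimension $\sqrt n$. In the present problem the number of rows and columns may exceed $\sqrt n$ without any correction.

## References

- G.M. Cordeiro and P. McCullagh (1991), Bias correction in generalized linear models, *J. Roy. Statist. Soc. B* **53**, 629–643.
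- D.M. Dabrowska (1988), Kaplan–Meier estimate on the plane, *Ann. Statist.* **16**, 1475–1489.
- A. Ertefaie, Y. Li and M.J. van der Laan (2026), *Nonparametric estimation of the bivariate survival function under right censoring*, arXiv:2612.23427.
- R.D. Gill, M.J. van der Laan and J.M. Robins (1997), Coarsening at random: characterizations, conjectures, counter-examples, *Proceedings of the First Seattle Symposium in Biostatistics*, 255–294, Springer, New York.
- R.D. Gill, M.J. van der Laan and J.A. Wellner (1995), Inefficient estimators of the bivariate survival function for three models, *Ann. Inst. H. Poincaré Probab. Statist.* **31**, 545–597.
- M.J. van der Laan (1996), Efficient estimation in the bivariate censoring model and repairing NPMLE, *Ann. Statist.* **24**, 596–627.
- L. Lin, F. Su, W. Mou, P. Ding and M. Wainwright (2024), *When is it worthwhile to jackknife? Breaking the quadratic barrier for Z-estimators*, arXiv:2411.02909.
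- F.Z. Moodie and R.L. Prentice (2005), An adjustment to improve the bivariate survivor function repaired NPMLE, *Lifetime Data Anal.* **11**, 291–307.
- R.L. Prentice (2014), Self-consistent nonparametric maximum likelihood estimator of the bivariate survivor function, *Biometrika* **101**, 505–518.
- R.L. Prentice and J. Cai (1992), Covariance and survivor function estimation using censored multivariate failure time data, *Biometrika* **79**, 495–512.
- C.M. Quale, M.J. van der Laan and J.M. Robins (2006), Locally efficient estimation with bivariate right-censored data, *J. Amer. Statist. Assoc.* **101**, 1076–1084.
- M.H. Quenouille (1956), Notes on bias in estimation, *Biometrika* **43**, 353–360.
- W. Stute and J.-L. Wang (1993), The strong law under random censorship, *Ann. Statist.* **21**, 1591–1607.
- W.-Y. Tsai, S. Leurgans and J. Crowley (1986), Nonparametric estimation of a bivariate survival function in the presence of censoring, *Ann. Statist.* **14**, 1351–1365.
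- A.W. van der Vaart (1998), *Asymptotic Statistics*, Cambridge University Press, Cambridge.
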